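# WORST-CASE CONVERGENCE OF GMRESR AND NESTED CG WITH AN EVEN NUMBER OF INNER STEPS

Claude

*Autonomous unpublished manuscript*

**Abstract.** GMRESR($m$) and nested conjugate gradients apply $m$ inner Krylov steps to the current residual and then minimize over all directions computed so far. For a symmetric positive definite matrix with condition number $\kappa\ge m^2$, they inherit from the restarted methods a bound of $O(\kappa/m^2)$ outer cycles per digit. Matching the unrestarted methods would require $O(\sqrt\kappa/m)$. We prove that for even $m$, in exact arithmetic, the worst case is $(\kappa/m^2)^{1-o(1)}$ as $\kappa/m^2\to\infty$. Thus, passing from one inner step to two raises the exponent of $\kappa$ from $1/2$ to $1$, although no outer direction is discarded. The lower bound concerns the average rate over long runs on specially constructed matrices, whose inner polynomials are indefinite. We also prove that $O(\sqrt\kappa\log\kappa)$ cycles per digit suffice for $m=2$ if all inner polynomials are positive semidefinite. A similar bound holds for every fixed $m$ if they are positive definite with bounded condition numbers.

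**Key words.** inner-outer Krylov methods, GMRESR, flexible conjugate gradients, variable preconditioning, worst-case convergence

**AMS subject classifications.** 65F10, 65F08, 47B36

## 1. Introduction.

Let

$$Ax=b \tag{1.1}$$

be a linear system whose matrix is symmetric positive definite (SPD) with condition number at most $\kappa$. In an inner-outer method, $m$ steps of a Krylov subspace method for $A$ serve as the preconditioner of a second, flexible method. Examples include FGMRES with inner GMRES [14], GMRESR [16] (see also [5]), and flexible conjugate gradients [1], [12] with inner CG, which we call nested CG.

Simoncini and Szyld [15] analyzed the spaces these methods generate and compared the methods with restarting. They proved that FGMRES with one inner GMRES step reproduces full GMRES. For larger $m$ they reported substantial gains over GMRES($m$), but their theory gives no rate. For SPD matrices the comparison leads to a precise question. Full methods need $O(\sqrt\kappa)$ products with $A$ per digit of accuracy, while the bound for restarted methods is $O(\kappa/m)$. Which of the two describes an inner-outer method that keeps all its outer directions?

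The known theory of variable preconditioning does not decide this. The bounds in [6], [8], [12] treat the preconditioners as perturbations of a fixed one. The bound in [7] requires relative inner residuals of at most $1/2$, which cannot be expected when $m\ll\sqrt\kappa$. Knyazev and Lashuk [9] proved that flexible CG can be as slow as steepest descent. Their adversary, however, chooses a new preconditioner freely at every step. Here the preconditioners are polynomials in $A$ of degree less than $m$, chosen optimally by the inner method. Only $A$ and the initial residual are free.

We answer the question for GMRESR($m$) and nested CG with even $m$. For every $\gamma<1$ and all sufficiently large $\omega=\kappa/m^2$, there is a system on which

$$\|r_k\|\ge e^{-k/\omega^\gamma}\|r_0\| \tag{1.2}$$

for some $k$ exceeding any prescribed power of $\omega$ (Theorem 6.3). For nested CG the residual norm is replaced by the energy norm of the error. Since $\|r_k\|\le e^{-k/\omega}\|r_0\|$ always holds, the exponent in the bound inherited from restarting cannot be improved.

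In section 2 we reduce the problem to $m=2$. In sections 3–5 we construct a sequence of phases, each with a fixed inner polynomial, and in section 6 we join them into an exact run of the method. The construction depends on indefinite inner polynomials, a known hazard of CG-generated preconditioners; cf. [13]. In section 7 we show that for $m=2$ this is the only way to lose more than a logarithm, and we give a corresponding result for general $m$ under a stronger hypothesis. Exact arithmetic is assumed throughout.

## 2. General setup.

At the $k$th cycle, GMRESR($m$) applies $m$ steps of GMRES to $Az=r_k$, starting from zero. The result is $z_k=q_k(A)r_k$, where $\deg q_k<m$ and $Az_k$ is the orthogonal projection of $r_k$ onto $A\mathcal K_m(A,r_k)$. We call $q_k$ the *inner polynomial*. The next residual $r_{k+1}$ is the component of $r_0$ orthogonal to $Az_0,\dots,Az_k$.

Nested CG performs both minimizations in the energy norm. It satisfies the same recursion with $A^{1/2}(x-x_k)$ in place of $r_k$, so every result below applies to both methods. For $m=1$ they are the full minimal residual and CG methods.

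A cycle reduces the residual at least as much as its inner iteration does. With $T_m$ the Chebyshev polynomial and $\omega=\kappa/m^2\ge1$, this gives

$$\|r_k\|\le T_m\Big(\frac{\kappa+1}{\kappa-1}\Big)^{-k}\|r_0\|\le e^{-k/\omega}\|r_0\|. \tag{2.1}$$

The first lemma lets us recognize a run of GMRESR(2).

**LEMMA 2.1.** *Let $\mathcal J$ be an SPD tridiagonal matrix with negative subdiagonal entries, and let $g_1,\dots,g_n$ have Gram matrix $\mathcal J^{-1}$. Let $B_k$ be polynomials in $A$ of degree two without constant term. Suppose that, for every $k$,*

$$B_kg_k\in\operatorname{span}\{g_1,\dots,g_n\},\qquad (B_kg_k,g_k)=1,\qquad (B_kg_k,g_i)=0\quad(i>k), \tag{2.2}$$

$$\mathcal D_k:=(Ag_k,g_k)\|B_kg_k\|^2-(Ag_k,B_kg_k)=0. \tag{2.3}$$

*Then GMRESR(2) with $r_0=g_1$ satisfies*

$$\frac{\|r_{n-1}\|}{\|r_0\|}\ge\lambda_{\min}(\mathcal J)\,\frac{\prod_k|\mathcal J_{k,k+1}|}{\det\mathcal J}.$$

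*Proof.* By (2.2) and (2.3), the vector $g_k-B_kg_k/\|B_kg_k\|^2$ is orthogonal to $B_kg_k$ and $Ag_k$, hence to $A\mathcal K_2(A,g_k)$. The inner method applied to $g_k$ therefore contributes the direction $B_kg_k$.

By (2.2), the vectors $B_ig_i$, $i<k$, span the orthogonal complement of $\operatorname{span}\{g_k,\dots,g_n\}$ in $\operatorname{span}\{g_1,\dots,g_n\}$. Since $\mathcal J$ is tridiagonal, $(\mathcal J^{-1})_{1i}/(\mathcal J^{-1})_{ki}$ is positive and independent of $i\ge k$. Thus the projection of $g_1$ onto $\operatorname{span}\{g_k,\dots,g_n\}$ is a positive multiple of $g_k$. By induction it equals $r_{k-1}$. Hence $\|r_{n-1}\|/\|r_0\|=(\mathcal J^{-1})_{1n}/(\|g_1\|\|g_n\|)$, and Cramer's rule gives the bound. ∎

Even values of $m$ are reached by a Chebyshev substitution. Lifts of this kind are used for restarted CG in [3].

**LEMMA 2.2.** *Let $m=2l$ and let $A$ be symmetric with spectrum in $[1/\omega,1)$. Every sequence of residual norms of GMRESR(2) for $A$ is produced by GMRESR($m$) for some symmetric matrix with spectrum in $[1/(\omega l^2),1]$.*

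*Proof.* Let $\pi(\lambda)=(1-T_l(1-2\lambda))/2$. Take $A$ diagonal. Replace each eigenvalue $t$ by the $l$ roots $\lambda_i\in(0,1)$ of $\pi(\lambda)=t$, and divide the squared component of $r_0$ among them in the proportions $t/(l^2\lambda_i)$. These sum to one because $\sum_i1/\lambda_i=\pi'(0)/t=l^2/t$. In particular, $\lambda_i\ge t/l^2$.

Inner products of polynomials in $t=\pi(\lambda)$ are preserved. By Newton's identities, the weighted mean of $\lambda_i^\alpha$ is a constant multiple of $t$ for $1\le\alpha\le l$. So a polynomial in $t$ that is orthogonal to $t$ and $t^2$ becomes orthogonal to all $\lambda^\alpha$ and $\lambda^\alpha\pi(\lambda)$, that is, to $\lambda,\dots,\lambda^m$. The inner projections therefore correspond, and by induction so do the outer ones. ∎

## 3. Phases, fibers, and modes.

From here through section 6 we take $m=2$, and $x$ denotes a real variable. The idea is as follows. A quadratic takes the same value at a small and at a large eigenvalue. A phase that uses this quadratic removes one combination of the two eigenvectors and leaves the orthogonal combination behind. If a later quadratic is negative at the large eigenvalue, its Rayleigh quotient at the remaining vector can be arbitrarily small. The later phase then works with a much worse conditioned operator and converges slowly. The earlier phases are slowed down in the same way, which leads to a tree.

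Fix an even integer $q\ge20$, an integer $H$ with $2^{-H}\le3/q$, and a sufficiently large exponent $p$. Let $\mu>0$ be a sufficiently small absolute constant and let $w=\mu^{10}$. All limits refer to $\kappa\to\infty$, and $c,C$ denote positive constants independent of $\kappa$.

The *phases* are the nodes of a tree of depth $H$. Each has a scale $\Lambda$, a shift $s$, a length $N$, and the polynomial

$$B(\lambda)=\frac{\lambda(s-\lambda)}{s\Lambda}.$$

The root has $\Lambda_*=\kappa/\log\kappa$, $s_*=\kappa/2$, and $N_*=2\lceil\kappa^p\rceil$. For an internal phase put $K=\Lambda^{1/q}$ and $\eta=K^3/\Lambda$. Its children $\nu=1,\dots,q/2-1$ have

$$\Lambda_\nu=\frac{\Lambda^{1/2}}{K^\nu},\qquad s_\nu=s+d_\nu\Lambda,\qquad d_\nu=\frac{2\nu-1}{2\mu},\qquad N_\nu=2\Big\lceil\frac{K^7N\Lambda_\nu}{\Lambda}\Big\rceil. \tag{3.1}$$

Number the phases $1,\dots,L$ in postorder, visiting children in the order $\nu=1,2,\dots$. Note that $L$ does not depend on $\kappa$. Every scale exceeds a fixed positive power of $\kappa$, every length lies between $\kappa^{p-1}$ and $\kappa^C$, and every shift is $(1/2+o(1))\kappa$.

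Put $M=\kappa^{17/q}N_*/\Lambda_*$. Since $\Lambda_\nu\le\Lambda^{1/2}$, all phases satisfy $N/\Lambda\le C\kappa^{14/q}N_*/\Lambda_*$, and leaves satisfy $\Lambda\le\kappa^{3/q}$. Therefore

$$\eta N\le CM\ \text{ for internal phases},\qquad N\le CM\ \text{ for leaves}. \tag{3.2}$$

We call a quantity *tame* if it is bounded by $e^{CM}$. Our goal is a run of more than $N_*$ cycles that reduces the residual only by a tame factor.

We first build a diagonal reference matrix $A_0$, whose coordinate vectors we call *atoms*. Within a phase write $B=B(A_0)$ and $Y=A_0/s$. The phase will have an SPD tridiagonal matrix $J$ of order $N$, with diagonal entries $a_k$, off-diagonal entries $-\beta_k$, and spectrum in $(0,3]$. Set $\beta_0=\beta_N=0$. For $x\in(0,3]$, the equation $B(\lambda)=x$ has a lower root $\lambda_-(x)=(1+o(1))\Lambda x$ and an upper root $\lambda_+(x)=s-\lambda_-(x)$.

To each eigenvalue $x$ of $J$ we attach a *fiber*. It is spanned by a few unit vectors $v$, its *components*, which are supported on disjoint sets of atoms and satisfy $(Bv,v)=x$. The *mode* of the fiber is a unit vector $e$ in it. The squared coefficients of $e$ are its *weights*. The orthogonal complement of $e$ in the fiber is the *remainder*. Indexing phases by subscripts, we have $s_j\Lambda_jB_j=s_i\Lambda_iB_i+(s_j-s_i)A_0$. Hence every unit vector $v$ in the fiber of phase $i$ at $x$ satisfies

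$$(B_jv,v)=\frac{s_i}{s_j}\cdot\frac{\Lambda_ix+(s_j-s_i)(Y_iv,v)}{\Lambda_j}. \tag{3.3}$$

A *simple fiber* has two components, which are new atoms with eigenvalues $\lambda_\pm(x)$. Its weights are determined by $u=(Ye,e)$, which may be any number between $\lambda_-/s$ and $1-\lambda_-/s$. Its remainder is spanned by a unit vector $e^\perp$ with $(Ye^\perp,e^\perp)=1-u$. For child $\nu$ of a phase with parameters $\Lambda,s$, put $\varepsilon=\Lambda_\nu/(d_\nu\Lambda)$. By (3.3), a simple fiber of the child satisfies

$$u=1-\varepsilon x+t\quad\Longleftrightarrow\quad(B_{\rm parent}e^\perp,e^\perp)=d_\nu s_\nu t/s. \tag{3.4}$$

We call $d_\nu s_\nu t/s$ the *output* of the fiber. For the root put $\varepsilon=(\Lambda_*/s_*)^{1/2}$. In every phase $\varepsilon=o(1)$ and $\Lambda/s=o(\varepsilon)$.

A *compound fiber* of phase $j$ at $x$ has four components. The first is a new atom with eigenvalue $\lambda_+(x)$. The next two are the remainders of simple fibers with output $x$ in children 1 and 2. The fourth, the *base*, is a new atom with eigenvalue $\lambda_-(x)$ if $\lambda_-(x)\ge j$. Otherwise it is the remainder of a simple fiber with output $x$ in a child $\nu\ge3$. A simple fiber used in this way is a *supplier*, and $x$ is its *target*.

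We prescribe two numbers $h=h(x)$ and $\Theta=\Theta(x)$ for each mode and require

$$(Ye,e)=x(h+2\mu^2\Theta),\qquad\|Be\|^2=x(x+\Theta),\qquad(Ye,Be)=x(xh-\mu\Theta). \tag{3.5}$$

The fiber is simple if $\Theta=0$, in which case (3.5) only says that $u=xh$. It is compound if $\Theta>0$.

The modes of all phases are orthonormal, and $Be-xe$ is a combination of modes of the children. Let $(x_i,\psi_i)$ be the orthonormal eigenpairs of $J$ and $e_i$ the corresponding modes. Put $V=\sum_ie_i\psi_i^T$, and let $g_1,\dots,g_N$ be the columns of $VJ^{-1/2}$. Listed phase after phase, these vectors satisfy (2.2). Modes of the same phase have disjoint supports, so (3.5) gives

$$\mathcal D_k/s=\big(h(J)_{kk}+2\mu^2Z_k\big)(a_k+Z_k)-\big(Jh(J)\big)_{kk}+\mu Z_k,\qquad Z_k=\Theta(J)_{kk}. \tag{3.6}$$

We must make (3.6) vanish in every phase. The inverse Gram matrix is then $\bigoplus_jJ_j$, and it will remain to couple its blocks.

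## 4. The equation of an internal phase.

Fix an internal phase. Let $R=N^{0.9}$ and $\operatorname{dist}(k)=\min\{k,N+1-k\}$. Take $\beta_k=1/4$ for $\operatorname{dist}(k)\le R$ and $\beta_k=1/2$ for $\operatorname{dist}(k)\ge2R$, interpolating linearly in between. Put $b_k=\beta_{k-1}^2+\beta_k^2$ and $x_0=\Lambda^{-1}\log\kappa$. Write

$$h=h_0+\chi,\qquad h_0(x)=\bar h+\mu x,$$

where $\bar h=1/2+O(\mu)$ is determined by $xh_0(x)=1$ at $x=2-2w$. Up to the end of Lemma 4.2, constants are also independent of $\mu$. We call the pair $(\Theta,\chi)$ *admissible* if the following hold.

- $\Theta$ is continuous on $(0,\infty)$ and vanishes for $x\ge1$. Moreover, $(x+1)\Theta$ is nonincreasing, $\sup x\Theta=o(1)$, and $x\Theta\ge K^2/\Lambda$ for $x\le x_0$.
- $\chi$ vanishes for $x\le2-5w$, has Lipschitz constant at most $C$, and satisfies $|\chi|\le Cw$.

With $X_k=\chi(J)_{kk}$ and $\hat X_k=(J\chi(J))_{kk}$, the expression (3.6) vanishes if and only if

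$$Z_k\big[\bar h+\mu+(\mu+2\mu^2)a_k+X_k+2\mu^2Z_k\big]=\mu b_k+\hat X_k-a_kX_k .$$

For $0<a_k\le2$ we solve for the positive root and obtain

$$Z_k=\Gamma(a_k,b_k,X_k,\hat X_k),\qquad\Gamma=2\mu b\,(1+O(\mu)),\qquad\partial_a\Gamma=O(\mu^2). \tag{4.1}$$

The other first derivatives of $\Gamma$ are $O(1)$.

We use the standard divided difference formula for matrix functions [2]. For symmetric $J,J'$ with eigenpairs $(x_i,\psi_i)$ and $(x'_l,\psi'_l)$, let

$$S_f(T)=\sum_{i,l}f[x_i,x_l']\,(\psi_i^TT\psi'_l)\,\psi_i\psi_l'^T .$$

Then $f(J)-f(J')=S_f(J-J')$, whatever slope is assigned when $x_i=x_l'$. Identify vectors with diagonal matrices, and let $M_fT$ be the diagonal of $S_f(T)$. On $(0,3]$, admissibility gives $\Theta[x,x']\le-(\Theta(x)+\Theta(x'))/8$. Assigning slopes that obey the same bound, we get

$$-(M_\Theta T,T)\ge\tfrac18\sum_kT_k^2\big(\Theta(J)_{kk}+\Theta(J')_{kk}\big). \tag{4.2}$$

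**LEMMA 4.1.** *For every admissible pair there is a diagonal $a$ such that $J$ satisfies (4.1) and has spectrum in $[\kappa^{-3},2.1]$. Moreover, $Z_k\ge\mu/10$ for all $k$, $a_k\le0.6$ for $\operatorname{dist}(k)<R-1$, and the spectral projector $P$ of $J$ for $[2-6w,\infty)$ has $P_{kk}\le\mu^4$.*

*Proof.* Let $z$ belong to the box $|z_k/(2\mu b_k)-1|\le1/100$. We first solve $\Theta(J)_{kk}=z_k$ by concave maximization, as in density functional theory [10]. Let $\Phi(x)=-\int_x^\infty\Theta$. On the set where $J$ is positive definite, $\operatorname{tr}\Phi(J)-\sum_kz_ka_k$ tends to $-\infty$ at the boundary and at infinity. It has a maximizer, which is a solution.

For any solution write $J=U^TU$, where $U$ is upper bidiagonal with diagonal entries $u_k>0$ and superdiagonal entries $-\beta_k/u_k$. The columns $v_k$ of $\Theta(J)^{1/2}$ have norms $\sqrt{z_k}$, and

$$\|u_kv_k-(\beta_k/u_k)v_{k+1}\|^2=(U\Theta(J)U^T)_{kk}\le\sup x\Theta=o(1).$$

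Hence $u_k^2=\beta_k\sqrt{z_{k+1}/z_k}+o(1)$, and

$$a_k=\beta_k\sqrt{z_{k+1}/z_k}+\beta_{k-1}\sqrt{z_{k-1}/z_k}+o(1), \tag{4.3}$$

where terms containing $\beta_0$ or $\beta_N$ are omitted. Thus $a_k\le1.1$ everywhere and $a_k\le0.6$ near the ends. By (4.2), the solution is unique and depends continuously on $z$. By (4.1), the map $z\mapsto(\Gamma(a_k,b_k,X_k,\hat X_k))_k$ sends the box into itself. Brouwer's theorem gives a solution of (4.1), with $Z_k\ge\mu/10$.

Put $\alpha_k=|a_k-2\beta_k|$. At this solution $z_k=\Gamma(2\beta_k,b_k,0,0)(1+O(\mu\alpha_k+w/\mu))$. For $\operatorname{dist}(k)\ge3$, (4.3) then gives

$$\alpha_k\le C\mu\max\{\alpha_{k-1},\alpha_k,\alpha_{k+1}\}+C\mu^9.$$

Iterating, $\alpha_k\le C\mu^9$ for $\operatorname{dist}(k)\ge R/2$. So $a_k+\beta_{k-1}+\beta_k\le2+\rho$ for all $k$, where $\rho=C\mu^9$, and

$$(v,((2+\rho)I-J)v)\ge\sum_k\beta_k(v_k+v_{k+1})^2\qquad(v\in\mathbb R^N).$$

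For a unit vector $v$ in the range of $P$, the left side is at most $C\mu^9$. Consequently $v_k^2\le1/N+\sum_l|v_{l+1}^2-v_l^2|\le C\mu^{4.5}\le\mu^4$, which bounds $P_{kk}$.

Finally, $(J^{-1})_{kk}\le\Lambda Z_k/K^2+1/x_0\le\Lambda$. Let $x_1$ be the smallest eigenvalue, and scale its eigenvector so that its largest entry, at $k$, equals one. Multiply it by a tent function of height one and half-width about $x_1^{-1/2}$, centered at $k$. Summation by parts shows that the resulting vector $v$ has $(v,Jv)\le C\sqrt{x_1}$. Since $1=v_k^2\le(J^{-1})_{kk}(v,Jv)$, we get $x_1\ge c\Lambda^{-2}\ge\kappa^{-3}$. ∎

**LEMMA 4.2.** *Let $J,J'$ be symmetric with spectra in $(0,3]$. Suppose that both satisfy $P_{kk}\le\mu^4$ and that $\Theta(J)_{kk}\ge\mu/10$. Let $f_1,f_2$ have divided differences bounded by $C$ on $[0,3]$ and by $\mu^2$ on $[0,2-6w]$. If $D_0,D_1,D_2$ are diagonal, with $\|D_0\|\le C\mu^2$ and $\|D_1\|,\|D_2\|\le C$, then*

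$$-(M_\Theta T,T)\ge\frac{\mu}{80}\sum_kT_k^2,\qquad\|D_0+D_1M_{f_1}+D_2M_{f_2}\|\le C\mu^2 .$$

*Proof.* The first bound is (4.2). For the second, write $T=PT+(I-P)TP'+(I-P)T(I-P')$. The first two terms have Frobenius norm at most $\mu^2\|T\|_F$. On the third, $S_{f_1}$ and $S_{f_2}$ multiply each eigenbasis entry by at most $\mu^2$. ∎

Take $f_1=\chi$ and $f_2=x\chi$, and apply the mean value theorem to $\Gamma$. The lemma then says that the secant matrix

$$\mathcal M=M_\Theta-D_0-D_1M_\chi-D_2M_{x\chi} \tag{4.4}$$

of equation (4.1) satisfies $-(\mathcal MT,T)\ge c\mu\sum_kT_k^2$.

We now specify $\Theta$. Let $\varphi$ be smooth and nonincreasing, equal to 1 on $[0,1]$ and to 0 on $[2,\infty)$, and let

$$\Theta(x)=\Big(\frac{K^2}{\Lambda}+\frac{\sqrt x}{K^3}\Big)\frac{\varphi(x/x_0)}{x}. \tag{4.5}$$

**LEMMA 4.3.** *For $\Theta$ as in (4.5) and admissible $\chi$, the matrix $J$ of Lemma 4.1 has the following properties.*

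(a) *Its eigenvalues are at most $2+2\eta^2$. The reciprocals of their gaps, and $\det J/\prod_{k<N}\beta_k$, are at most $e^{C\eta N}$.*

(b) *At most $CN(\sqrt x+\eta)$ eigenvalues lie below $x$.*

(c) *Every subinterval of $[2-2w,2-w]$ of length $C(\log N)^3/N$ contains an eigenvalue.*

*Proof.* We first show that $a$ is locally almost constant. Consider two cases:

- $\ell=\lceil N^{0.1}\rceil$ and $\operatorname{dist}(k_0)\ge R/2$;
- $\ell=\lceil N/(\log N)^3\rceil$ and $k_0=N/2$.

We claim that in either case there is a number $\bar a$ with

$$\sum_{|k-k_0|\le\ell}(a_k-\bar a)^2\le C/\ell. \tag{4.6}$$

The first three derivatives of $\Theta$ on $[\kappa^{-3},3]$ are at most $\kappa^{C_0}$, with $C_0$ absolute. As $p$ is large, Jackson's theorem applied to $\Theta'$ gives a polynomial $\tilde\Theta$ of degree at most $\ell^{0.9}$ that approximates $\Theta$ and $\Theta'$ within $1/\ell$ there. For $\chi$ and $x\chi$, substitute $x=2+4\cos\theta$ and convolve with Jackson's kernel. This gives polynomials of degree at most $\ell$, with error $O(1/\ell)$, that satisfy the hypotheses on $f_1,f_2$ in Lemma 4.2.

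Let $J'$ be obtained from $J$ by a cyclic shift of the indices by at most $2\ell$, and let $T=a-a'$. Subtract the equations (4.1) for $J$ and $J'$, and replace the functions by their polynomial approximations. We obtain $\tilde{\mathcal M}T=f$, where $\tilde{\mathcal M}$ has the form (4.4), is cyclically banded, and still satisfies $-(\tilde{\mathcal M}v,v)\ge c\mu\|v\|^2$ for all $v$. The vector $f$ collects the approximation errors and the effect of the off-diagonal entries of $J-J'$. Within distance $2\ell(\log N)^2$ of $k_0$, those entries are $O(\ell/R)$ in the first case and zero in the second. Hence $|f_k|\le C/\ell$ within distance $\ell(\log N)^2$ of $k_0$. Elsewhere $|f_k|\le N^C$.

We use exponential weights as in [4]. Let $D=\operatorname{diag}(e^{-|k-k_0|/\ell})$, with cyclic distance. A matrix $S$ of bandwidth $\ell'\le\ell$ satisfies $\|DSD^{-1}-S\|\le C(\ell'/\ell)\|S\|$ with an absolute constant, as one sees by partitioning it into blocks of order about $\ell'$. Conjugation by $D$ thus changes $M_{\tilde\Theta}$ by $O(\kappa^{C_0}\ell^{-0.1})=o(1)$, and the rest of $\tilde{\mathcal M}$ by an absolute multiple of $\mu^2$. It follows that $\|DT\|\le C\|Df\|\le C\ell^{-1/2}$. Averaging over the shifts proves (4.6).

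In the first case, (4.6) shows that the principal submatrix of $J$ on the window is within $C\ell^{-1/2}$, in the Frobenius norm, of the Toeplitz matrix with entries $\bar a$ and $-\beta$, where $\beta=\beta_{k_0}$. Positive definiteness gives $\bar a\ge2\beta-\eta^2$. If $\bar a\ge2\beta+\eta^2$, then evaluating $\tilde\Theta$ at the two matrices gives

$$Z_{k_0}\le\frac1\pi\int_0^\pi\Theta(\bar a-2\beta\cos\theta)\,d\theta+o(1)\le C\Big(\frac{K^2}{\Lambda\eta}+\frac{\log\kappa}{K^3}\Big)+o(1)=o(1),$$

a contradiction. Therefore $|a_k-2\beta_k|\le2\eta^2$ whenever $\operatorname{dist}(k)\ge R/2$. Gershgorin's theorem gives the first assertion of (a). Interlacing with the middle part of $J$ gives (b), because $R\le\eta N$.

The polynomial $Q(x)=\det(J-xI)/\prod_{k<N}\beta_k$ is computed by a three-term recurrence. Let $0\le x\le2+2\eta^2$. All but $O(R)$ steps have the form $v_{k+1}=2(\xi+O(\eta^2))v_k-v_{k-1}$ with a fixed $\xi\in[-1,1]$, and the other steps have bounded coefficients. Solutions of the unperturbed recurrence grow at most linearly, so the discrete Gronwall inequality gives $|Q(x)|\le e^{C\eta N}$. By Markov's inequality, a bound of the same form holds for $Q''$. At an eigenvalue, $|Q'(x_i)|=1/|\psi_i(1)\psi_i(N)|\ge1$. This bounds the gaps from below and completes (a).

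For (c), use the second case of (4.6). Given $x\in[2-2w,2-w]$, write $x=\bar a-\cos\theta$ and multiply the vector $(\cos k\theta)_k$ by a tent function supported on the window. The result satisfies $\|v\|\ge c\sqrt\ell$ and $\|(J-xI)v\|\le C/\sqrt\ell$. So $x$ is within $C/\ell$ of an eigenvalue. ∎

## 5. The reference system.

We choose $J$, $h$, and $\Theta$ from the root downward. A phase other than the root receives $n$ targets from its parent. We shall verify that $n\le N/K_{\rm parent}$ and that the corresponding values of $t$ in (3.4) are $o(\varepsilon)$. In each phase we arrange that (3.6) vanishes and that the following property holds.

**(S)** *Every target has a supplier. Every other simple fiber has an output at distance at least $e^{-CM}$ from the spectrum of the parent. All simple fibers have $u\ge cx$ and $1-u\ge\varepsilon$.*

For the root, only the last sentence is required.

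*Internal phases.* Choose a continuous nondecreasing function $t(x)=o(\varepsilon)$, with slopes 0 and 1 and constant outside $[2-2w,2-w]$, that takes each required value on a subinterval of length $w/(2n)$. If there are no targets, take $t=0$. Define

$$h(x)=\min\{h_0(x),\,(1-\varepsilon x+t(x))/x\}\qquad(0<x\le2+w),$$

and continue $\chi=h-h_0$ as a constant beyond $2+w$. Then $\chi$ is admissible and vanishes for $x\le2-3w$. The minimum equals its second argument for $x\ge2-2w$. Apply Lemma 4.1 with (4.5). By Lemma 4.3(c), each of the $n$ subintervals contains an eigenvalue, which we select as a supplier.

A small adjustment removes accidental coincidences. Let $g\ge e^{-CM}$ be the smallest gap of $J$, and let $\epsilon_0=g\kappa^{-3}N^{-3}$. For each eigenvalue $x_i\ge2-4w$, choose $t_i$ within $\epsilon_0$ of $x_ih(x_i)-1+\varepsilon x_i$. For suppliers make no change. For the others, choose $t_i$ so that the output is at distance at least $c\epsilon_0/N_{\rm parent}$ from the spectrum of the parent. Modify $h$ within distance $g/4$ of $x_i$ so that $xh(x)=1-\varepsilon x+t_i$ within distance $g/10$. This increases the Lipschitz constant only by an absolute factor. At the root, leave $h$ unchanged.

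Also choose $x^*\in(2x_0,3x_0)$ at distance at least $x_0/(2N+2)$ from the spectrum, and add $\epsilon_0(x^*-x)_+$ to $\Theta$. The new pair is admissible, and we apply Lemma 4.1 again. The old matrix satisfies the new equations up to $O(\epsilon_0)$, so by (4.4) the two solutions differ by at most $C\sqrt N\epsilon_0$. Hence the gap, determinant, and counting bounds of Lemma 4.3 persist, and each $t_i$ is attained exactly. The remaining simple fibers have $1-u\ge cw$, so their outputs are negative. This proves (S). In addition, every nonzero $\Theta(x_i)$ is now at least $e^{-CM}$.

We next distribute the targets. Put $\sigma=x\Theta(x)$. Compound fibers have $x<3x_0$ and

$$\sigma\le CK^{-3}\Lambda^{-1/2}(\log\kappa)^{1/2}=o(\Lambda_2/\Lambda). \tag{5.1}$$

Each gives a target to children 1 and 2. If its base is not an atom, then $x<x_0$, and we take the base from the first child $\nu$ with $K\Lambda_\nu/\Lambda\le\sigma$. Such a child exists because the last one has scale $K$, and $\nu\ge3$ by (5.1). Minimality and (4.5) give $\sqrt x\le K^5\Lambda_\nu/\Lambda$. For $\nu=1,2$ this inequality holds for all $x<3x_0$. By Lemma 4.3(b), every child receives at most $K^6N\Lambda_\nu/\Lambda\le N_\nu/K$ targets. Their values of $t$ are $O(x_0)=o(\Lambda_\nu/\Lambda)$, as required.

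*Leaves.* Take $\Theta=0$, $a_k=2$, and $\beta_k=1/2$. The eigenvalues are $x_i=2+\xi_i$, where $\xi_i=\cos(i\pi/(N+1))\ne0$. For $\xi_i>0$ put

$$h(x_i)=\frac{1-\varepsilon x_i+t_i}{x_i}-\frac{(1/2-\xi_i)_+}{100},\qquad h(2-\xi_i)=h(2+\xi_i).$$

The $n=o(N)$ largest eigenvalues are the suppliers. Assign the required values $t_i$ to them so that $t_i$ decreases as $\xi_i$ increases. For the other positive $\xi_i$, choose $t_i$ within $N^{-3}$ of the largest required value (or of zero if there is none), in such a way that (S) holds. Fibers with $\xi_i<0$ have $1-u\ge c$ and negative outputs. By construction,

$$h[x_i,x_l]\le-1/20\qquad(\xi_i,\xi_l>0,\ i\ne l). \tag{5.2}$$

An odd function of $J-2I$ has zero diagonal, so (3.6) vanishes. By (3.2), the reciprocal gaps and $\det J/\prod_{k<N}\beta_k$ are now tame in every phase.

It remains to choose the weights of the compound fibers.

**LEMMA 5.1.** *Every compound fiber has unique weights that sum to one and satisfy (3.5). They are at least $e^{-CM}$, and the base has weight $1-o(1)$. The linear system defining them has a tame inverse.*

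*Proof.* For a component $v$ let $\operatorname{var}v=\|Bv\|^2-x^2$ and $\operatorname{cov}v=(Yv,Bv)-x(Yv,v)$. Both vanish for atoms. A component from child $\nu$ is supported on two atoms, and the differences of $B$ and $Y$ between these satisfy $\Delta B=-d_\nu\Delta Y$. By (3.4), its mass on the upper atom is of order $\Lambda_\nu/\Lambda$. Hence

$$\operatorname{var}v\asymp\Lambda_\nu/\Lambda,\qquad\operatorname{cov}v=-\operatorname{var}v/d_\nu,\qquad(Yv,v)=(1+o(1))\operatorname{var}v/d_\nu^2.$$

Conditions (3.5) require the weighted sums of these three quantities to equal $\sigma$, $-(\mu+2\mu^2x)\sigma$, and $xh+2\mu^2\sigma$, respectively.

Regard the weight of the base as a parameter in $[0,1]$. The base contributes $o(\sigma)$ to the first two sums and $o(\sigma+x)$ to the third. The first two equations therefore force children 1 and 2 to contribute $(1/4+o(1))\sigma$ and $(3/4+o(1))\sigma$ to the variance. By (5.1) their weights are $o(1)$. Together they contribute $(4/3+o(1))\mu^2\sigma$ to the third sum, so the upper atom has weight $(1+o(1))(xh+2\mu^2\sigma/3)$. These three weights are affine functions of the parameter with coefficients $o(1)$. The normalization thus has a unique solution, and all divisors in this elimination are at least $\kappa^{-C}$. ∎

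The reference matrix is now defined. The lower atoms created in phase $j$ have eigenvalues at least $j$, so $A_0$ has spectrum in $[1,0.6\kappa]$.

Let $\mathcal H_j$ be the orthogonal complement of the modes of all phases before $j$. It is the orthogonal sum of the fibers of phase $j$, the atoms created after phase $j$, and those remainders of earlier phases that have not been used as components up to and including phase $j$. We call the last ones *idle*. Each summand is invariant under the compression $\tilde B_j$ of $B_j$ to $\mathcal H_j$, and $\tilde B_j=xI$ on the fiber at $x$.

**LEMMA 5.2.** *On every idle remainder, the spectrum of $\tilde B_j$ is at distance at least $e^{-CM}$ from that of $J_j$.*

*Proof.* Let $v$ be a unit vector in an idle remainder of phase $i<j$, and put $y=(Y_iv,v)$. For a simple fiber, (S) gives $y\ge c\Lambda_i/\Lambda_{{\rm parent}(i)}$. In a compound fiber, every component except a lower atom has Rayleigh quotient at least $c/\Lambda_i$ for $Y_i$. A lower atom has weight at least $1/2$ in the mode, and thus carries at most half of $\|v\|^2$. So in this case $y\ge c/\Lambda_i$, while $\Lambda_ix\le3\log\kappa$.

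Suppose that $j$ is an ancestor of $i$. Simple fibers of children of $j$ are covered by (S). In all other cases $s_i-s_j\ge c\Lambda_j$ gives $(s_i-s_j)y>\Lambda_ix$, because the scale of a parent is at least the square of the scale of its child. Then (3.3) is negative, whereas $J_j\ge\kappa^{-3}I$.

Otherwise, $i$ and $j$ lie in the subtrees of children $\nu<\nu'$ of a phase of scale $\Lambda$. Then $s_j-s_i\ge c\Lambda$ and $\Lambda_j\le\Lambda_{\nu'}$. Since $\Lambda_\nu^2\le\Lambda$, the bounds above give $y\ge c\Lambda_\nu/\Lambda$. So (3.3) is at least $c\Lambda_\nu/\Lambda_{\nu'}$, which tends to infinity. ∎

## 6. An exact run, and comparison with restarting.

We embed the reference system in a family by varying the diagonals $a$ of all the $J_j$. The atoms follow the eigenvalues $x_i$, and the choice of components stays fixed. For a supplier, $h(x_i)$ is determined by (3.4) and the current target. For the other modes of an internal phase, $\chi(x_i)$ is held constant. For the other modes of a leaf, $h(x_i)$ varies linearly, with slope equal to the reference value of $-\xi_i$. Each $\Theta(x_i)$ varies linearly, with slope equal to the reference value of $-\Theta(x_i)$. The compound weights are recomputed from (3.5). This defines $A_0(a)$ and $V(a)=[V_1,\dots,V_L]$. Relations (2.2) and (3.6) hold throughout the family.

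Let $\mathcal J(a,\tau)$ be $\bigoplus_jJ_j$ with the entries $-\tau$ inserted between consecutive blocks, so that it is tridiagonal. Let $g_k$ be the columns of $V(a)\mathcal J^{-1/2}$, and put $A=A_0(a)+E$ with $E$ symmetric. At the steps of phase $j$ we use the polynomial $B_j(A)$, except that at the last step of a leaf we use $B_j(A)+\delta_jA$.

Write (2.2) as $\mathcal F=0$. Its first condition is expressed in an orthonormal basis of the complement of the range of $V(a)$, obtained by projecting a fixed basis and orthonormalizing symmetrically. The unknowns are $(a,E,\delta)$, and $\tau$ is a parameter. At the reference point, where $E$, $\delta$, and $\tau$ vanish, we have $\mathcal F=0$ and $\mathcal D=0$. All derivatives in the next two lemmas are taken there.

**LEMMA 6.1.** *The derivative of $\mathcal F$ with respect to $E$ has a right inverse of tame norm.*

*Proof.* Let $B_j'[E]$ be the derivative of $B_j(A)$. Up to factors $J_i^{\pm1/2}$, the equations of phase $j$ prescribe the projection of $B_j'[E]V_j$ onto $\mathcal H_j$, subject only to the symmetry of $V_j^TB_j'[E]V_j$. It suffices to produce each entry $(v,B_j'[E]e)$, with $v\in\mathcal H_j$ and $e$ a mode of phase $j$, by a tame $E$ that changes neither the other entries nor the equations of earlier phases. We can then treat $j=1,\dots,L$ in turn. Let $x$ be the eigenvalue belonging to $e$.

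First let $v$ be an eigenvector of $\tilde B_j$, with eigenvalue $x'$, in another fiber of phase $j$ or in an idle remainder. Take $E=\Omega A_0-A_0\Omega$, where $\Omega=ve^T-ev^T$. Then $B_i'[E]=\Omega B_i-B_i\Omega$ for every $i$. For $i<j$ we have $\Omega V_i=0$ and $\Omega B_iV_i=0$. In phase $j$ we obtain the entry $x-x'$, whose reciprocal is tame by the gap bounds and Lemma 5.2.

Next let $v$ be a component of the fiber of $e$. If $v$ is an atom with eigenvalue $\lambda$, take $E=vv^T$. The entry is $(v,e)\,dB_j/d\lambda$. If $v$ is the remainder of a supplier with mode $e'$, take $E=\Omega A_0-A_0\Omega$ with $\Omega=ve'^T-e'v^T$. The polynomial of the child is scalar on the supplier, so no earlier equation changes. The entry is $2(v,e)(e',B_jv)$, and $(e',B_jv)^2=\operatorname{var}v$. Both entries have tame reciprocals.

Finally, let $v$ be an atom created after phase $j$, with eigenvalue $\lambda$. Take $E=vv'^T+v'v^T$, where $v'$ is an atom, with eigenvalue $\lambda'$, that is a component of the fiber of $e$. Both atoms are orthogonal to all earlier modes, and the entry is

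$$(v',e)\,\frac{s_j-\lambda-\lambda'}{s_j\Lambda_j}.$$

If $v$ is an upper atom, choose $v'$ upper. If $v$ is a lower atom, choose $v'$ lower when the fiber has such a component. In these cases $|s_j-\lambda-\lambda'|\ge c\kappa$. In the remaining case choose $v'$ upper. Then $s_j-\lambda'=\lambda_-(x)<j$, whereas $\lambda\ge j+1$. ∎

**LEMMA 6.2.** *The derivative of $(\mathcal F,\mathcal D)$ with respect to $(a,E,\delta)$ has a right inverse of tame norm.*

*Proof.* Varying $a$ leaves $\mathcal F=0$. By (3.6), varying the diagonal of one phase changes $\mathcal D$ only in that phase and in its children.

In an internal phase, the derivative of $\mathcal D$ with respect to its own diagonal is a positive diagonal matrix, with entries of order $s$, times a matrix (4.4) with $J'=J$. The slopes chosen above satisfy the hypotheses of Lemma 4.2. This derivative therefore has a tame inverse.

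In a leaf, the corresponding derivative of $\mathcal D/s$ is the symmetric matrix $\operatorname{diag}(h(J)_{kk})-M_{(x-2)h}$. By (5.2), the evenness of $h$ in $\xi$, and the choice of slopes, its quadratic form satisfies

$$-\tfrac12\sum_{i,l}(\xi_i+\xi_l)h[x_i,x_l](\psi_i^TT\psi_l)^2\ \ge\ c\,\|(J-2I)T+T(J-2I)\|_F^2\ =\ \frac c2\sum_k(T_k+T_{k+1})^2. \tag{6.1}$$

Only the alternating vector can lie in its kernel. We show that $\delta_j$ controls this direction.

Consider any variation of $(a,E,\delta)$ that preserves $\mathcal F=0$ to first order, and number the steps of the leaf $1,\dots,N$. Let $\mathcal U$ be the span of its $g_k$, and let $B_k$ denote the polynomial used at step $k$. The components of $B_kg_k$ and $Ag_k$ along earlier phases vanish at the reference point. The other components of $B_kg_k$ outside $\mathcal U$ are of second order. To first order, we may therefore replace $B_kg_k$ in $\mathcal D_k$ by its projection onto $\mathcal U$. By (2.2) and symmetry, this projection is $f_k=\sum_iJ_{ik}g_i$ for $k<N$. For $k=N$ it is $f_N+\delta_j\zeta$, where

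$$\zeta=P_{\mathcal U}Ag_N-(Ag_N,g_N)f_N .$$

At the reference point $(Ag_i,g_N)=s\,h(J)_{iN}$. Since $h$ is even in $\xi$, we have $h(J)_{N-1,N}=0$. Hence $(f_N,\zeta)=0$ and $(Ag_N,\zeta)=\|\zeta\|^2$. Put $y_k=(Ag_k,g_{k+1})$ for $1\le k<N$, and $y_0=0$. To first order,

$$\mathcal D_k=\tfrac12(y_{k-1}+y_k)\quad(k<N),\qquad\mathcal D_N=\tfrac12y_{N-1}-\delta_j\|\zeta\|^2 .$$

As $N$ is even, it follows that

$$\sum_k(-1)^k\mathcal D_k=-\delta_j\|\zeta\|^2 \tag{6.2}$$

to first order. Moreover, $(\zeta,g_i)=s\,h(J)_{iN}$ for $i<N$, and $\sum_{i<N}h(J)_{iN}^2$ is the variance of the numbers $h(x_i)$ with weights $\psi_i(N)^2$. By (5.2), $\|\zeta\|\ge\kappa^{-C}$. Taking $\delta=0$ in (6.2) and using (6.1), we see that variations of the leaf's diagonal reach exactly the vectors with zero alternating sum, with a tame inverse.

Now prescribe the variations of $\mathcal F$ and $\mathcal D$. First attain that of $\mathcal F$ by Lemma 6.1. Then use the $\delta_j$ to attain the alternating sums in all leaves, canceling their effect on $\mathcal F$ by Lemma 6.1. Finally, correct $\mathcal D$ by varying the diagonals, from the root downward. By (6.2), this last step does not disturb the alternating sums. ∎

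We can now prove the main result.

**THEOREM 6.3.** *Let $\gamma<1$ and $p>0$. There is an $\omega_0$ with the following property. For every even $m$ and every $\kappa$ with $\omega=\kappa/m^2\ge\omega_0$, there are an SPD matrix of condition number at most $\kappa$, an initial residual $r_0\neq0$, and an integer $k\ge\omega^p$ for which GMRESR($m$) satisfies*

$$\|r_k\|\ge e^{-k/\omega^\gamma}\|r_0\|.$$

*The same holds for the energy norm of the error of nested CG with $m$ inner steps.*

*Proof.* We may increase $p$. By Lemma 2.2 and scaling, it suffices to construct, for all large $\kappa$, a matrix of condition number less than $\kappa$ on which GMRESR(2) satisfies $\|r_k\|\ge e^{-k/\kappa^\gamma}\|r_0\|$ for some $k\ge\kappa^p$. Choose $q$ with $18/q<1-\gamma$ and carry out the construction above.

The map $\Psi=(\mathcal F,\mathcal D)$ is formed by a bounded number of operations: matrix sums and products, square roots, spectral decompositions with simple eigenvalues, and the linear solves of Lemma 5.1. At the reference point all relevant gaps, weights, and divisors have tame reciprocals. So the first two derivatives of $\Psi$ in all variables are tame on a ball of radius $e^{-CM}$.

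Let $\mathcal R$ be the right inverse in Lemma 6.2, and measure the unknowns from the reference point. Choose $C_1$ sufficiently large, and then $\tau=e^{-C_2M}$ with $C_2$ sufficiently large. The map $v\mapsto v-\Psi(\mathcal Rv,\tau)$ is then a contraction of the ball of radius $e^{-C_1M}$ into itself. Its fixed point gives an exact solution of (2.2) and (2.3). For this solution, $A$ is SPD with condition number less than $\kappa$, $\lambda_{\min}(\mathcal J)\ge\kappa^{-3}/2$, and each $\det J_j$ is at most twice its reference value.

Fischer's inequality gives $\det\mathcal J\le\prod_j\det J_j$. The order $n$ of $\mathcal J$ exceeds $N_*$, so Lemma 2.1 and the determinant bounds yield

$$\frac{\|r_{N_*}\|}{\|r_0\|}\ge\frac{\|r_{n-1}\|}{\|r_0\|}\ge\tau^{L-1}e^{-CM}\ge e^{-C_3M}.$$

Finally, $C_3M=C_3N_*\kappa^{17/q-1}\log\kappa\le N_*\kappa^{-\gamma}$ for large $\kappa$. Take $k=N_*$. ∎

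*Remark* 6.4. Let $T_m^*(\kappa)$ be the least $T$ such that $\|r_k\|\le e^{1-k/T}\|r_0\|$ for all $k$ and all SPD systems of condition number at most $\kappa$. Together with (2.1), the theorem gives

$$T_m^*(\kappa)=(\kappa/m^2)^{1-o(1)}\qquad(\kappa/m^2\to\infty),$$

uniformly over even $m$. Allowing a prefactor polynomial in $\kappa/m^2$ does not change this, because $p$ is arbitrary. On the systems of the theorem, with $p\ge1$, full GMRES reaches the residual norm $\|r_k\|$ with $O(\sqrt\kappa\,k/\omega^\gamma)$ products with $A$. GMRESR($m$) uses $mk$ products, which is larger by a factor of at least $c\,\omega^{\gamma-1/2}$.

## 7. Definite inner polynomials.

In the construction above, the polynomial of each internal phase is negative at the upper atoms of its children. We now show that definiteness restores the square root, even if the inner polynomials change substantially from one cycle to the next. The reason is that they belong to a space of fixed dimension, a restriction absent in [9]. The proof combines a dyadic splitting of Rademacher–Menshov type with an averaging argument in the spirit of [11].

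**LEMMA 7.1.** *Let $B$ be SPD. Let the matrices $B-B_j$, $j=1,\dots,n$, lie in a space of symmetric matrices of dimension at most $m$, with $-\vartheta B\le B-B_j\le\vartheta B$. If $(B_jr_j,r_k)=0$ for $j<k$, then for all real $\alpha_j$,*

$$\Big\|\sum_j\alpha_jr_j\Big\|_B^2\le(1+m\vartheta)^{\lceil\log_2n\rceil}\sum_j\alpha_j^2\|r_j\|_B^2 .$$

*Proof.* Give the space the norm $\|B^{-1/2}(\cdot)B^{-1/2}\|$. By Auerbach's lemma it has a basis $C_l$ of unit vectors such that $B-B_j=\sum_lc_{jl}C_l$ with $|c_{jl}|\le\vartheta$. Split the sum into its first and second halves, $v$ and $v'$. Then

$$(Bv,v')=\sum_l\Big(C_l\sum_jc_{jl}\alpha_jr_j,\ v'\Big),$$

where $j$ runs over the first half. If the inequality holds for both halves with constant $G$, then $2|(Bv,v')|\le m\vartheta G\sum_{j=1}^n\alpha_j^2\|r_j\|_B^2$. So it holds for the whole sum with constant $(1+m\vartheta)G$. ∎

**THEOREM 7.2.** *Let $A$ be SPD with condition number at most $\kappa$, where $\kappa\ge2$. Suppose that $N$ consecutive cycles of GMRESR($m$) reduce $\|r\|^2$ by at most a factor of two.*

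(a) *If the matrices $q_k(A)$ in these cycles are positive definite with condition numbers at most $Q$, then $N\le\sqrt{eQ\kappa}\,\big(3Qm\lceil\log_2\kappa\rceil\big)^{m/2}$.*

(b) *If $m=2$ and these matrices are positive semidefinite, then $N\le C\sqrt\kappa\log\kappa$, with an absolute constant $C$.*

*Proof.* Scale so that $\|A\|=1$ and the first of these residuals has norm one. Put $\Delta_k=\|r_k\|^2-\|r_{k+1}\|^2$. Comparison with one minimal residual step gives $\Delta_k\ge(Ar_k,r_k)\ge1/(2\kappa)$. Since $\sum_k\Delta_k\le1/2$, we have $N\le\kappa$. For $j<k$ the outer minimization gives $(Aq_j(A)r_j,r_k)=0$ and $(r_j,r_k)=\|r_k\|^2$. Hence every average $\bar r$ of these residuals has $\|\bar r\|^2\ge1/2$. Let $\vartheta=1/(m\lceil\log_2\kappa\rceil)$.

(a) Rescale the polynomials so that $Q^{-1}I\le q_k(A)\le I$. By the usual volume bound, the cycles split into at most $(3Q/\vartheta)^m$ classes, in each of which all $q_k(A)$ are within $\vartheta/Q$ of one member $q(A)$. Apply Lemma 7.1 with $B=Aq(A)$ to the average over a class of size $n$. This gives

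$$\frac1{2Q\kappa}\le\|\bar r\|_B^2\le\frac e{n^2}\sum_{\rm class}\Delta_k.$$

Solve for $n$, sum over the classes, and apply the Cauchy–Schwarz inequality.

(b) The two zeros of the inner residual polynomial lie in $(0,1]$. So $q_k(\lambda)$ is a positive multiple of $1+t_k-\lambda$ with $t_k\le1$, and semidefiniteness means $t_k\ge0$. Form $O(\log^2\kappa)$ classes $t\le t_k\le(1+\vartheta)t$ with $t\ge1/(100\kappa)$, and one class $t_k<1/(100\kappa)$, for which we put $t=0$. With $B=A((1+t)I-A)$, each class satisfies

$$(B\bar r,\bar r)\le\frac{2e}{n^2}\sum_{\rm class}\Delta_k+\frac1{100\kappa}.$$

For $t>0$ this follows from Lemma 7.1. For $t=0$ it follows from $|(Br_j,r_k)|\le t_j$, $j<k$. The component of $\bar r$ on eigenvalues above $1/2$ has squared norm at most $(2/n)\sum_{\rm class}\Delta_k\le1/n$. Thus $(B\bar r,\bar r)\ge1/(8\kappa)$ if $n\ge4$. Consequently $n\le4+C(\kappa\sum_{\rm class}\Delta_k)^{1/2}$, and we sum as before. ∎

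## 8. Conclusion.

For SPD matrices and even $m$, we have determined the worst-case exponent of GMRESR($m$) and nested CG. Retaining all outer directions improves the rate bound inherited from restarting by at most a factor $(\kappa/m^2)^{o(1)}$. With two inner steps, the loss is due to indefinite inner polynomials: without them, the square root rate holds up to a logarithm.

The lower bound does not cover odd $m\ge3$. Nor does it cover FGMRES, whose inner method is applied to basis vectors instead of residuals. We have not removed the factor $(\kappa/m^2)^{o(1)}$. The examples are large and finely tuned, and their runs go far beyond practical tolerances. They do not contradict the good performance reported in [15], [16], but they show that a rate bound explaining it for these methods must use more than the condition number.
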